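# Exact Competitive Ratios for Online Matrix Factorization and Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online matrix factorization, where the rows of a matrix $Q$ with $N$ columns arrive one at a time and a factorization $Q=LR$ must be extended irrevocably. The best published competitive ratio against the $\gamma_2$ norm is $O(\log^3N)$ (Nikolov, Tang and Ullman, 2026). We determine the optimal ratio, including its constant, for every objective that measures the squared row norms of $L$ in $\ell_r$ and the squared column norms of $R$ in $\ell_p$. For finite $p$, the optimal dimension-free ratio is exactly $(p+1)/\sqrt{2p}$. For $p=\infty$, which covers $\gamma_2$ and the total squared error of the matrix mechanism, it is $(1+o(1))\sqrt{\tfrac12\ln N}$. Neither answer depends on $r$. The constant is also optimal beyond factorizations. Among all $\rho$-zCDP mechanisms, answering linear queries online multiplies the worst-case squared error by $(1+o(1))\tfrac12\ln N$ as $N\to\infty$ and $\rho\to0$.

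## 1 Introduction

This paper concerns the factorization of a matrix whose rows are revealed sequentially. Each new row must be represented at once, and earlier choices cannot be revised. The problem is central to private data analysis. For example, an agency that holds a histogram $h$ and is asked for $Qh$ can release $Rh$ with Gaussian noise and multiply the result by $L$ (Li et al., 2010). The column norms of $R$ set the noise that privacy requires, and the row norms of $L$ determine how much of it reaches each answer. When the queries are known in advance, the best such mechanism is nearly optimal on large datasets (Edmonds et al., 2020). An interactive system has to commit to its factorization before it knows the workload.

Nikolov, Tang and Ullman (2026) formulated this online problem. They solve a version that constrains the average column norm of $R$ and reduce the maximum column norm to it, obtaining a competitive ratio of $O(\log^3N)$ against $\gamma_2$. Their work leaves open the optimal ratio for either objective. It also leaves open how much accuracy an arbitrary private mechanism must lose, relative to $\gamma_2$, as the universe size $N$ grows.

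**Our contributions.** We answer both questions with sharp constants, for a two-parameter family of objectives. Its best-known members are listed below.

| Rows | Columns | Offline benchmark | Optimal ratio as $N\to\infty$ |
|---|---|---|---|
| $r=\infty$ | $p=\infty$ | $\gamma_2$ norm | $(1+o(1))\sqrt{\frac12\ln N}$ |
| $r=1$ | $p=\infty$ | root total squared error of the matrix mechanism | $(1+o(1))\sqrt{\frac12\ln N}$ |
| $r=\infty$ | $p=1$ | average factorization | $\sqrt2$ |
| $r=1$ | $p=1$ | nuclear norm | $\sqrt2$ |
| any $r$ | $p<\infty$ | general case | $(p+1)/\sqrt{2p}$ |

All the upper bounds come from one deterministic scheme. It maintains a matrix that satisfies the KKT stationarity condition of the offline problem exactly. It sets the column multipliers according to *waste*, the part of its past commitments that this matrix no longer uses. The lower bounds come from one adversary built from two nested random orderings. Finally, we show that every online private mechanism induces an online factorization, which carries the lower bound over to all mechanisms.

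**Related work.** The closest work is Nikolov, Tang and Ullman (2026), whose model and semidefinite reformulation we use. Nikolov and Tang (2026) apply online factorization to adaptively chosen queries, which we do not treat. Bun et al. (2017) separate the offline, online and adaptive models of private query release in terms of sample complexity.

Several of our tools have precedents. Matrix square roots are the potential behind AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011), and the upper bound $\sqrt2$ for $r=p=1$ follows from the trace inequality of Duchi et al. Weighted square roots describe offline optimal factorizations (Denisov et al., 2022). You et al. (2023) make irrevocable allocations in bandit exploration by serving a binding constraint while preserving KKT stationarity. Exponential and polynomial weights are standard in online load balancing and covering (Aspnes et al., 1997; Azar et al., 2016), where they are functions of the load alone.

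We combine epochs with the fixed-share update of Herbster and Warmuth (1998). Our adversary joins the shrinking sets of Azar et al. (1995) with the extremal sequence of the harmonic-mean inequality of Knopp (1928). The privacy lower bound adapts offline covariance arguments (Kasiviswanathan et al., 2010; Bhaskara et al., 2012; Edmonds et al., 2020; Nikolov and Tang, 2024).

## 2 Preliminary

**Problem formulation.** Vectors $q_1,q_2,\ldots\in\mathbb R^N$ arrive in turn, and $Q_t$ is the matrix with rows $q_1^\top,\ldots,q_t^\top$. For a factorization $Q=LR$, the *cost* $u_s$ is the squared Euclidean norm of row $s$ of $L$. The *load* $x_i$ is the squared Euclidean norm of column $i$ of $R$. For $r,p\in[1,\infty]$, define
$$
\Gamma_{r,p}(Q)\triangleq\min_{Q=LR}\|u\|_r\|x\|_p .
$$
In particular, $\Gamma_{\infty,\infty}=\gamma_2^2$. Deleting rows cannot increase $\Gamma_{r,p}$.

In round $t$, an online algorithm sees $q_t$, appends finitely many rows to $R$, and outputs $\ell_t$ with $R^\top\ell_t=q_t$. The vectors $\ell_t$, padded with zeros, are the rows of $L$. The algorithm is *$\kappa$-competitive* if
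$$
\|u\|_r\|x\|_p\le\kappa^2\,\Gamma_{r,p}(Q_t)
$$
after every round of every sequence. It knows neither the number of rounds nor the offline value. Let $\kappa_{r,p}(N)$ be the infimum of such $\kappa$ over deterministic algorithms. Padding with zero columns shows that it is nondecreasing in $N$. Zero rows are answered with $\ell_t=0$ and ignored from now on.

**Gram matrices.** Appending rows to $R$ is the same as increasing $X=R^\top R$ in the positive semidefinite (PSD) order. The least cost of representing $q$ is
$$
u(X,q)\triangleq\sup_{\sigma>0}q^\top(X+\sigma I)^{-1}q .
$$
This equals $q^\top X^+q$ if $q$ is in the range of $X$, and $\infty$ otherwise. It is convex, lower semicontinuous and nonincreasing in $X$. An algorithm therefore only needs to choose $X_1\preceq X_2\preceq\cdots$.

**Remark 1 (Randomization).** Replacing $X_t$ by $\mathbb EX_t$ turns a randomized algorithm into a deterministic one with objective at most $\|\mathbb Eu\|_r\|\mathbb Ex\|_p$. Our lower bounds thus cover randomized algorithms under this criterion.

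## 3 Lower bounds and optimality conditions

### 3.1 Limits of online algorithms

Let $K_p\triangleq(p+1)^2/(2p)$.

**Theorem 1 (Lower bounds).** *For every $r\in[1,\infty]$ and $p\in[1,\infty)$,*
$$
\lim_{N\to\infty}\kappa_{r,p}(N)^2\ge K_p
\qquad\text{and}\qquad
\kappa_{r,\infty}(N)^2\ge\tfrac12\ln N-O(\sqrt{\ln N}).
$$

The proof is in Appendix B. The adversary hides two things. Hiding which directions will be queried longest costs the algorithm a factor $2$. Hiding which columns will stay in use costs a further factor $(p+1)^2/(4p)$, or $\frac14\ln N$ when $p=\infty$.

### 3.2 Stationarity via KKT

Attach a multiplier $y_s\ge0$ to each row and $D_i>0$ to each column. Write $D=\operatorname{diag}(D_i)$ and $M=\sum_sy_sq_sq_s^\top$. The Lagrangian $\operatorname{tr}(DX)+\sum_sy_su(X,q_s)$ has stationarity condition $XDX=M$. Its unique PSD solution and the corresponding value are
$$
G(M,D)\triangleq D^{-1/2}(D^{1/2}MD^{1/2})^{1/2}D^{-1/2},
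\qquad
F(M,D)\triangleq2\operatorname{tr}\big(DG(M,D)\big).
$$

**Lemma 2 (Stationary matrices).** *Let $G=G(M,D)$.*

*(a) If $M\preceq M'$, then $G\preceq G(M',D)$. If $D\preceq D'\preceq e^\eta D$, then $e^{-\eta/2}G\preceq G(M,D')\preceq G$.*

*(b) If $M'=M+yqq^\top$ with $y>0$, then $F(M',D)-F(M,D)\ge y\,u(G(M',D),q)$.*

*(c) $F(M,D')-F(M,D)\ge2\operatorname{tr}\big(D(G-G(M,D'))\big)$.*

*(d) If a factorization of the rows has costs $u^*_s$ and loads at most $x_i^*$, where $x^*_i>0$, then $\sum_iD_iG_{ii}^2/x_i^*\le\sum_sy_su_s^*$.*

The proof is in Appendix D. By (a), raising a row multiplier increases $G$, and an online algorithm can follow this move. Raising a column multiplier decreases $G$, and the algorithm cannot take back what it has already committed. By (c), every such loss is accompanied by an increase in the dual value. Accounting for this increase is what gives the sharp constants.

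## 4 Reweighting by waste

### 4.1 Target weights

The algorithm maintains $M$, $D$ and a matrix $X\succeq G=G(M,D)$. Given an offset $w_0\ge0$, define the *active load* and the *waste* of column $i$ by
$$
g_i\triangleq G_{ii},\qquad w_i\triangleq w_0+X_{ii}-G_{ii}.
$$
We use one of two *profiles*. The power profile is $\Phi(z)=z^{(p+1)/2}$ with $w_0>0$. The exponential profile is $\Phi(z)=e^z$ with $w_0=0$. Define
$$
\psi(w,g)\triangleq\inf_{z>w+g}\left(\frac{\Phi(z)}{z-w}\right)^2,
\qquad \psi_i\triangleq\psi(w_i,g_i).
\tag{1}
$$
Given prior weights $\omega_i>0$, the *target* for $D_i$ is $\omega_i\psi_i$.

**Remark 2 (Choice of target).** Reweighting creates waste, and waste calls for more reweighting. With the simpler target $e^{2w}$, multiplying the weights by $e^\eta$ can multiply a target by about $e^{g\eta}$. The weights then fall behind when $g>1$. With (1), no target grows by more than $e^\eta$ in such a step.

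### 4.2 The algorithm

**Algorithm 1.** *Input:* a profile, prior weights $\omega$, a step size $\eta>0$ and a stopping rule.

Set $M=X=0$ and $D_i=\omega_i\psi(w_0,0)$. In round $t$, set $y_t=0$ and proceed as follows.

1. *Growth.* With $D$ fixed, increase $y_t$ continuously and add the resulting increase of $G$ to $X$. Pause as soon as the stopping rule holds or $\omega_i\psi_i=e^\eta D_i$ for some $i$. If the stopping rule holds, go to step 3.
2. *Reweighting.* While some $i$ has $\omega_i\psi_i>D_i$, multiply all such $D_i$ by $e^\eta$ and recompute $G$, leaving $X$ unchanged. Then return to step 1.
3. *Output.* Append rows to $R$ so that $R^\top R=X$, and output the shortest $\ell_t$. Its cost is $u_t=u(X,q_t)$.

**Stopping rules.** The row exponent enters Algorithm 1 only through the stopping rule. For a parameter $\lambda>0$, we use
$$
(\mathrm S_\infty):\ u(X,q_t)\le1,
\qquad\qquad
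(\mathrm S_r):\ y_t\ge\lambda\,u(X,q_t)^{r-1}\quad(r<\infty).
$$
For $r=1$, the second rule reads $y_t\ge\lambda$.

### 4.3 Optimality

Let $V(w)=2\int_0^w\psi(v,0)\,dv$ for the power profile, and $V(w)=2\int_{-\infty}^w\psi(v,0)\,dv$ for the exponential profile. The next result reduces the analysis to an inequality about a single column.

**Proposition 3 (Certificate).** *Consider any moment of round $t$, and read $u_t$ as the current value of $u(X,q_t)$. For every factorization of $Q_t$ with costs $u^*_s$ and loads at most $x_i^*$, where $x^*_i>0$,*
$$
\sum_i\omega_i\left[\frac{\psi_ig_i^2}{x_i^*}-2e^{3\eta}\psi_ig_i+V(w_i)-V(w_0)\right]
\le e^{2\eta}\sum_{s:\,y_s>0}y_s(u_s^*-u_s).
\tag{2}
$$

The certificate yields upper bounds that match Theorem 1.

**Theorem 4 (Optimal competitive ratios).** *Fix $r\in[1,\infty]$. For every $p\in[1,\infty)$,*
$$
\sup_N\kappa_{r,p}(N)=\frac{p+1}{\sqrt{2p}} .
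$$
*For $p=\infty$,*
$$
\sqrt{\tfrac12\ln N}-O(1)\;\le\;\kappa_{r,\infty}(N)\;\le\;\sqrt{\tfrac12\ln N}+O_r\big(\sqrt{\ln\ln N}\big).
$$

Both results are proved in Appendix A.

**Remark 3 (Normalized models).** For $r=p=\infty$, our algorithm keeps $\|\ell_t\|_2\le1$. After transposition it is valid in the column-arrival model of Nikolov, Tang and Ullman (2026), so Theorem 4 gives the optimal ratio there.

Their row-arrival model instead requires $\|x\|_\infty\le1$ throughout, and they show that this forces a dependence on the range of the offline value. If it is known that $1\le\gamma_2(Q_t)\le B$, we obtain the ratio $O(\sqrt{\ln N+\ln B})$ in that model, and $(1+o(1))\sqrt{\frac12\ln N}$ when $\ln B=o(\ln N)$. See Appendix A.5. For counting queries one can always take $B=\sqrt N$.

## 5 The price of online private query release

A dataset is a histogram $h\in\{0,1,\ldots\}^N$, and neighboring datasets differ by one in one coordinate. The queries are fixed in advance but revealed online. A mechanism answers $q_t$ with $a_t$, and the law of $(a_1,\ldots,a_t)$ depends only on $h$ and $Q_t$.

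The mechanism is *$\rho$-zCDP* if, for every query sequence and every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighbors is at most $\rho\alpha$ (Bun and Steinke, 2016). Its error is
$$
\mathrm{err}_r\triangleq\sup_{Q:\,\Gamma_{r,\infty}(Q)\le1}\ \sup_h\ 
\Big\|\big(\mathbb E(a_t-\langle q_t,h\rangle)^2\big)_t\Big\|_r .
$$
Thus $r=\infty$ measures the largest mean squared error and $r=1$ the total. Let $\mathcal E_r(N,\rho)$ be the infimum of $\mathrm{err}_r$ over all online $\rho$-zCDP mechanisms, including biased and nonlinear ones.

**Theorem 5 (Optimal online error).** *For fixed $r\in[1,\infty]$ and all $\rho>0$,*
$$
\frac{\frac12\ln N-O(\sqrt{\ln N})}{e^{2\rho}-1}
\le\mathcal E_r(N,\rho)\le
\frac{\frac12\ln N+O_r(\ln\ln N)}{2\rho}.
$$
*If $Q$ is revealed in advance, the optimal error lies between $1/(e^{2\rho}-1)$ and $1/(2\rho)$.*

*For $(\epsilon_0,\delta_0)$-differential privacy with $\tau=e^{\epsilon_0}-1+\delta_0\in(0,\frac12)$, the online lower bound holds with $128\tau^2$ in place of $e^{2\rho}-1$.*

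The ratio of online to offline error is therefore asymptotic to $\frac12\ln N$ as $N\to\infty$ and $\rho\to0$. The proof is in Appendix C.

## 6 Conclusion

We have determined the optimal competitive ratio of online factorization, with its constant, for all row and column exponents. For small $\rho$, the resulting Gaussian mechanism is asymptotically optimal among all online $\rho$-zCDP mechanisms.

Some questions remain. For $p=\infty$, our lower-order terms do not match. The privacy lower bound uses arbitrarily large datasets, and the upper bound assumes non-adaptive queries. The algorithms are stated in exact arithmetic, and we have not analyzed their bit complexity.

# Appendix

## A Proof of Theorem 4

Given Theorem 1, only the upper bounds remain. We prove the certificate, bound its summands for each profile, and then treat finite and infinite $p$.

### A.1 Preliminary

Write $x=w+g$. Minimizing in (1) gives the following formulas.

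*Exponential profile.* We have $\psi=e^{2w+2}$ for $g\le1$ and $\psi=e^{2x}/g^2$ for $g\ge1$. Hence $V(w)=e^{2w+2}$.

*Power profile.* If $p=1$, then $\psi=1$ and $V(w)=2w$. If $p>1$, put
$$
a=\frac{p+1}2,\qquad \beta=\frac pa,\qquad z_w=\frac{aw}{a-1}.
$$
Then $\psi=a^2z_w^{p-1}$ for $g\le x/a$ and $\psi=x^{p+1}/g^2$ for $g\ge x/a$. The boundary $g=x/a$ is where $x=z_w$. Also $V(w)=K_p(\beta-1)z_w^p$ and $K_p\beta=2a$.

In each case $\psi$ is positive and continuous on $\{w\ge w_0,\ g\ge0\}$.

**Lemma 6 (Stability of the target).** *The function $\psi(w,g)$ is nondecreasing in $g$, and $\psi(w,0)$ is nondecreasing in $w$. If $w'+g'=w+g$ and $e^{-\eta/2}g\le g'\le g$, then*
$$
\psi(w,g)\le\psi(w',g')\le e^\eta\psi(w,g).
$$

*Proof.* The first two claims follow from $\sqrt{\psi(w,g)}=\inf_{\Delta>g}\Phi(w+\Delta)/\Delta$. For the last, both infima in (1) range over $z>x$, and
$$
\frac{z-w}{z-w'}=\frac{z-x+g}{z-x+g'}\in[1,e^{\eta/2}].\qquad\square
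$$

**Lemma 7 (End of a round).** *If $D$ stays bounded during round $t$, the round ends after finitely many steps. Under $(\mathrm S_r)$ it ends with $y_t=\lambda u_t^{r-1}$. Under $(\mathrm S_\infty)$ it ends with $u_t\le1$, and $u_t=1$ if $y_t>0$.*

*Moreover, for a fixed offline factorization, the right side of (2) is bounded above during the round. Under $(\mathrm S_\infty)$, this last claim assumes $u_t^*\le1$.*

*Proof.* Each reweighting multiplies an entry of $D$ by $e^\eta$, so there are finitely many if $D$ is bounded. Every growth step but the last is followed by a reweighting. Lemma 2(a) gives
$$
X\succeq G\succeq G(y_tq_tq_t^\top,D)=\sqrt{y_t/(q_t^\top Dq_t)}\;q_tq_t^\top .
$$
Hence $u(X,q_t)\to0$ as $y_t\to\infty$ with $D$ fixed, and every growth step ends.

The matrices $G$, $X$ and $M$ have the same range. For $y_t>0$, this range is fixed during the round and contains $q_t$. So $u(X,q_t)$ is finite, continuous and nonincreasing in $y_t>0$. By lower semicontinuity, it tends to its initial value as $y_t\downarrow0$. The stated equalities follow.

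Under $(\mathrm S_r)$, the multiplier $y_t$ is bounded during the round because $u(X,q_t)$ is nonincreasing. Under $(\mathrm S_\infty)$, the current term $y_t(u_t^*-u_t)$ is nonpositive. The earlier terms are fixed. $\square$

### A.2 Proof of Proposition 3

We first show that at all times
$$
e^{-\eta}\omega_i\psi_i\le D_i\le e^\eta\omega_i\psi_i .
\tag{3}
$$
During growth, $w_i$ is constant and $g_i$ is nondecreasing. The target is therefore nondecreasing, and growth pauses before it exceeds $e^\eta D_i$.

In a reweighting, Lemmas 2(a) and 6 show that each target is multiplied by a factor in $[1,e^\eta]$. If $D_i$ is raised, the ratio $\omega_i\psi_i/D_i$ starts in $(1,e^\eta]$ and is multiplied by a factor in $[e^{-\eta},1]$. Otherwise it starts in $[e^{-\eta},1]$ and is multiplied by a factor in $[1,e^\eta]$. This proves (3).

Next we follow $F$, which starts at zero. Suppose a growth step of round $s$ raises $y_s$ by $\Delta>0$. The resulting $G$ is dominated by every later $X$. By Lemma 2(b), the step raises $F$ by at least $\Delta u_s$.

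Now consider a reweighting, with primes marking the new values. By Lemma 2(c), it raises $F$ by at least $2\sum_iD_i(w_i'-w_i)$. Since $w_i'\ge w_i$, Lemma 6 and (3) give
$$
\omega_i\big(V(w_i')-V(w_i)\big)
\le2\omega_i\psi(w_i',0)(w_i'-w_i)
\le2\omega_i\psi_i'\,(w_i'-w_i)
\le2e^{2\eta}D_i(w_i'-w_i).
$$
Summing over all steps,
$$
2\sum_iD_ig_i=F\ge\sum_{s:\,y_s>0}y_su_s+e^{-2\eta}\sum_i\omega_i\big(V(w_i)-V(w_0)\big).
$$
Combining this with Lemma 2(d),
$$
\sum_i\left[\frac{D_ig_i^2}{x_i^*}-2D_ig_i+e^{-2\eta}\omega_i\big(V(w_i)-V(w_0)\big)\right]
\le\sum_{s:\,y_s>0}y_s(u_s^*-u_s).
$$
Multiply by $e^{2\eta}$ and apply (3). $\square$

### A.3 Inequalities for a single column

For $w\ge w_0$, $g\ge0$ and $x^*>0$, let
$$
P\triangleq\frac{\psi g^2}{x^*}-2\psi g+V(w).
$$

**Lemma 8.** *Let $x=w+g$.*

*(a) For the power profile, $P\ge\frac{K_p}{p}\big(x^p-(K_px^*)^p\big)$ and $\psi g\le2^{p+1}x^p$.*

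*(b) For the exponential profile with $x^*=1/(1+\varepsilon)$ and $\varepsilon\in(0,1]$, we have $P\ge\frac\varepsilon2e^{2x}$ and $\psi g\le2e^{2x}$.*

*Proof.* (a) Taking $z=w+x$ in (1) gives $\psi\le2^{p+1}x^{p-1}$, which proves the second claim. For $p=1$, the first claim is $(g-2x^*)^2\ge0$.

Let $p>1$ and $\xi=K_px^*$. The weighted AM–GM inequality gives, for $A\ge0$,
$$
\frac A\xi+\frac{\xi^p}p\ge\frac{p+1}pA^{p/(p+1)} .
\tag{4}
$$

*Case $g\ge x/a$.* Here $P=x^{p+1}/x^*-2x^{p+1}/g+V(x-g)$. At fixed $x$, its derivative in $g$ is $2\psi(w,g)-2\psi(w,0)\ge0$. So $P$ is at least its value at $g=x/a$, which is $K_p(x^{p+1}/\xi-x^p)$. Apply (4) with $A=x^{p+1}$.

*Case $g\le x/a$.* Both sides are homogeneous of degree $p$ in $(w,g,x^*)$, so assume $z_w=1$. Then $g=\tau/a$ for some $\tau\in[0,1]$, and
$$
x=1-\frac{1-\tau}a,\qquad P=K_p\Big(\frac{\tau^2}\xi-\beta\tau+\beta-1\Big).
$$
By (4) with $A=\tau^2$, it suffices to prove
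$$
f(\tau)\triangleq(p+1)\tau^\beta-p\beta\tau+p(\beta-1)-x^p\ge0 .
$$
Direct computation gives $f(1)=f'(1)=0$ and
$$
f''(\tau)=\beta(p-1)\big(\tau^{-1/a}-x^{p-2}/a\big).
$$
Concavity gives $\tau^{1/a}\le x\le1$. Hence $\tau^{-1/a}\ge1/x\ge x^{p-2}$, so $f$ is convex and nonnegative.

(b) If $g\le1$, then
$$
P=e^{2w+2}\big((1+\varepsilon)g^2-2g+1\big)\ge\frac{\varepsilon}{1+\varepsilon}e^{2w+2}\ge\frac\varepsilon2e^{2x},
$$
and $\psi g=ge^{2-2g}e^{2x}\le\frac e2e^{2x}$.

If $g\ge1$, then $\psi g\le e^{2x}$ and $P=e^{2x}(\varepsilon+1-2/g+e^{2-2g})$. The function $1-2/g+e^{2-2g}$ vanishes at $g=1$, and it is nondecreasing because $e^{g-1}\ge g$. $\square$

### A.4 Completing the proof for finite $p$

Fix $\varepsilon\in(0,1)$. Use the power profile with $\omega_i=1$, and choose $\eta,w_0>0$ so that
$$
2^{p+2}(e^{3\eta}-1)\le\frac{\varepsilon K_p}{2p},
\qquad NV(w_0)\le\frac{\varepsilon K_p}{2p}.
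$$
Divide all rows by $\|q_1\|_\infty$, which does not affect the ratio. Use $(\mathrm S_\infty)$ in the first round. Afterwards, keep this rule if $r=\infty$, and otherwise use $(\mathrm S_r)$ with $\lambda=y_1$.

Let $\hat x_i=w_i+g_i\ge x_i$. Proposition 3 and Lemma 8(a) give
$$
\frac{K_p}p\Big[\big(1-\tfrac\varepsilon2\big)\|\hat x\|_p^p-\tfrac\varepsilon2-K_p^p\|x^*\|_p^p\Big]
\le e^{2\eta}\sum_{s:\,y_s>0}y_s(u_s^*-u_s).
\tag{5}
$$
During round $t$, fix any factorization with $u_t^*\le1$. By Lemma 7 and (5), $\hat x$ stays bounded. By (3), so does $D$, and the round ends.

The first round ends with $u_1=1$ and $y_1>0$. Then $X\succeq q_1q_1^\top$, so $\|\hat x\|_p\ge1$ from that point on. At the end of every round, Lemma 7 shows that Hölder's inequality is tight:
$$
\langle y,u\rangle=\|y\|_{r'}\|u\|_r,\qquad 1/r+1/r'=1 .
$$
Take an optimal factorization of $Q_t$, and rescale its two factors so that $\|u^*\|_r=\|u\|_r$. The right side of (5) is then nonpositive. Letting $x^*$ decrease to the loads of this factorization, we obtain
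$$
(1-\varepsilon)\|x\|_p^p\le K_p^p\|x^*\|_p^p .
$$
Thus $\|u\|_r\|x\|_p\le(1-\varepsilon)^{-1/p}K_p\,\Gamma_{r,p}(Q_t)$. Since $\varepsilon$ is arbitrary, $\kappa_{r,p}(N)^2\le K_p$ for every $N$. $\square$

### A.5 Completing the proof for $p=\infty$

Write $\Gamma=\Gamma_{r,\infty}$ and fix $\varepsilon\in(0,\frac12]$. Let $C=30/\varepsilon$ if $r=\infty$, and $C=68\,\varepsilon^{-r-1}$ otherwise.

**Proposition 9 (A known bound on the offline value).** *For every positive probability vector $\omega$, there is an online algorithm with the following guarantee. As long as $(1+\varepsilon)\Gamma(Q_t)\le1$,*
$$
\sum_i\omega_ie^{2x_i}\le C
\qquad\text{and}\qquad
\|u\|_r\le
\begin{cases}
1,&r=\infty,\\
(1+\varepsilon)\Gamma(Q_t)+\varepsilon,&r<\infty.
\end{cases}
$$

*Proof.* Use the exponential profile with $\eta=\varepsilon/60$, so that $e^{3\eta}-1\le\varepsilon/16$. Rescale an optimal factorization to have loads at most $1/(1+\varepsilon)$ and $\|u^*\|_r=(1+\varepsilon)\Gamma(Q_t)\le1$. Proposition 3 and Lemma 8(b) give
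$$
\frac\varepsilon4\sum_i\omega_ie^{2x_i}\le e^2+e^{2\eta}\sum_{s:\,y_s>0}y_s(u_s^*-u_s).
\tag{6}
$$
As in Section A.4, this bound and Lemma 7 show that every round ends.

If $r=\infty$, use $(\mathrm S_\infty)$. The last sum in (6) is nonpositive, and the claims follow.

If $r<\infty$, use $(\mathrm S_r)$ with $\lambda=8r\varepsilon^{-r}$. By convexity of $z\mapsto z^r$, the last sum is at most $8\varepsilon^{-r}(\|u^*\|_r^r-\|u\|_r^r)$. The left side of (6) is nonnegative, so $\|u\|_r^r\le\|u^*\|_r^r+\varepsilon^r$. This gives the bound on $\|u\|_r$. The right side of (6) is at most $17\varepsilon^{-r}$, which gives the bound on the loads. $\square$

**Epochs.** We now remove the known bound. Let $\nu=\varepsilon$ if $r=\infty$, and $\nu=1$ otherwise. Round $t$ belongs to epoch $k\in\mathbb Z$ if
$$
e^{(k-1)\nu}<(1+\varepsilon)\Gamma(Q_t)\le e^{k\nu}.
$$
In epoch $k$, run a fresh copy of Proposition 9 on the rows $e^{-k\nu/2}q_t$, with prior $\omega^{(k)}$. Its hypothesis holds because deleting rows cannot increase $\Gamma$. Let $x^{(k)}$ and $u^{(k)}$ be its loads and costs, with $x^{(k)}=0$ for an empty epoch. Multiply its right factor by $e^{k\varepsilon/2}$ and its left factor by $e^{k(\nu-\varepsilon)/2}$, and append the result to the overall factorization.

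The first prior is uniform, and
$$
\omega_i^{(k+1)}=\frac1{2N}+\frac12\,\frac{\omega_i^{(k)}e^{2x_i^{(k)}}}{\sum_j\omega_j^{(k)}e^{2x_j^{(k)}}}.
$$

**Loads.** Let $J$ be the current epoch, and define $\omega^{(J+1)}$ from its current loads. Every prior weight lies in $[1/(2N),1]$, and $\omega_i^{(k+1)}\ge\omega_i^{(k)}e^{2x_i^{(k)}}/(2C)$. Therefore, for every $j\le J$,
$$
2\sum_{k=j}^Jx_i^{(k)}\le\ln(2N)+(J-j+1)\ln(2C).
\tag{7}
$$
Multiply by $(1-e^{-\varepsilon})e^{j\varepsilon}$ and sum over all integers $j\le J$. Since $x_i=\sum_ke^{k\varepsilon}x_i^{(k)}$, this yields
$$
\|x\|_\infty\le\frac{e^{J\varepsilon}}2\left(\ln(2N)+\frac{\ln(2C)}{1-e^{-\varepsilon}}\right).
\tag{8}
$$

**Costs.** We claim that
$$
e^{J\varepsilon}\|u\|_r\le(1+O(\varepsilon))\,\Gamma(Q_t).
\tag{9}
$$
For $r=\infty$, this follows from $\|u\|_\infty\le1$ and the definition of $J$.

For $r<\infty$, let $\Gamma_k$ be the offline value of the rows received in epoch $k$. Then $(1+\varepsilon)\Gamma_k\le e^k$. Restricting an optimal factorization of $Q_t$ to each epoch shows that $\|(\Gamma_k)_k\|_r\le\Gamma(Q_t)$. By Proposition 9 and the triangle inequality,
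$$
\begin{aligned}
e^{J\varepsilon}\|u\|_r
&\le\Big\|\Big(e^{(J-k)\varepsilon}\big[(1+\varepsilon)\Gamma_k+\varepsilon e^k\big]\Big)_{k\le J}\Big\|_r\\
&\le(1+\varepsilon)\Gamma(Q_t)+e^J\sum_{n\ge0}e^{-n}\big((1+\varepsilon)e^{n\varepsilon}-1\big).
\end{aligned}
$$
The last sum is $O(\varepsilon)$ and $e^J=O(\Gamma(Q_t))$, which proves (9).

Combining (8) and (9),
$$
\kappa_{r,\infty}(N)^2\le(1+O(\varepsilon))\Big(\tfrac12\ln N+O_r\big(\varepsilon^{-1}\ln(1/\varepsilon)\big)\Big).
$$
With $\varepsilon=\sqrt{\ln\ln N/\ln N}$, the right side is $\frac12\ln N+O_r(\sqrt{\ln N\ln\ln N})$. Taking square roots completes the proof. $\square$

*Proof of the bounds in Remark 3.* Use the same epochs with $r=\infty$, but leave the right factors unscaled and multiply the left factors by $e^{k\varepsilon/2}$. The costs are at most $e^\varepsilon(1+\varepsilon)\Gamma(Q_t)$. There are at most $2+2\varepsilon^{-1}\ln B$ epochs, so (7) bounds every load by
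$$
\tfrac12\ln(2N)+(1+\varepsilon^{-1}\ln B)\ln(2C).
$$
This number is known in advance and can be used to normalize $R$. Take $\varepsilon=\frac12$ for the first bound, and let $\varepsilon\to0$ slowly for the second. $\square$

## B Proof of Theorem 1

### B.1 A nested adversary

Let $H_n=\sum_{j\le n}1/j$, and let $p'$ be the conjugate exponent of $p$.

**Lemma 10.** *Fix integers $1=n_1<\cdots<n_k=n$ and $S\ge1$, numbers $b_1,\ldots,b_k>0$ and $\alpha\in[0,1)$, and a vector $c\in\mathbb R^n_{\ge0}$ with $c_1>0$. Put*
$$
\bar c_j=\sum_{v\le n_j}c_v,
\qquad
z_v=\frac1{1-\alpha}\sum_{j:\,n_j\ge v}b_j\Big(\frac v{n_j}\Big)^\alpha .
$$
*For $N\ge2nkS$ and $r,p\in[1,\infty]$, there is a finite family of matrices with $N$ columns and $\Gamma_{r,p}\le1$ such that every online algorithm, on some member, has*
$$
\|u\|_r\|x\|_p\ge\frac N{N+1}\cdot\frac{2(H_{S+1}-1)}{H_S}\cdot\frac{\sum_jb_j\bar c_j}{\|c\|_{p'}\|z\|_p}.
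\tag{10}
$$

*Proof.* **Construction.** Let $d\in[kS,2kS)$ be a power of two. Split $nd$ of the columns into $n$ *cells* of size $d$, and leave the other columns zero. For a cell $v$ and $e\in[d]$, let $\phi_{v,e}$ be row $e$ of a $d\times d$ Hadamard matrix, placed on cell $v$. These vectors are orthogonal and have squared norm $d$. Define
$$
\xi_{v,e}(X)=d^{-2}\phi_{v,e}^\top X\phi_{v,e}.
$$
Then $\sum_e\xi_{v,e}(X)$ is the average load $\bar x_v$ of cell $v$.

Choose $k$ disjoint groups of $S$ indices in $[d]$. Draw a uniform ordering $\pi$ of the cells and uniform orderings $\pi_j$ of the groups, all independently. Put
$$
B_{jl}=\{\pi(1),\ldots,\pi(n_j)\}\times\{\pi_j(1),\ldots,\pi_j(l)\},
\qquad b_{jl}=\frac{2b_j}{l+1},
$$
$$
T=\sum_{j,l}\bar c_jb_{jl}=2(H_{S+1}-1)\sum_jb_j\bar c_j .
$$
Fix a second Hadamard matrix of order at least $nd$, and assign distinct columns of it to the pairs $(v,e)$. *Batch $(j,l)$* lists, for each row $\sigma$ of this matrix, the vector
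$$
q_\sigma=\sqrt{b_{jl}/|B_{jl}|}\;f_\sigma,
\qquad f_\sigma=\sum_{(v,e)\in B_{jl}}\sigma_{v,e}\phi_{v,e},
$$
and repeats this list $\lceil NkS\,\bar c_jb_{jl}/T\rceil$ times. The batches are presented for $j=k,\ldots,1$ and, within each $j$, for $l=S,\ldots,1$.

The total number $m$ of rows is deterministic. Batch $(j,l)$ contains at least a fraction $\frac N{N+1}\bar c_jb_{jl}/T$ of them.

**Offline value.** For all $j\le k$, $v\le n_j$ and $l\le S$, give the right factor the row $\sqrt{\zeta_{vjl}}\,\phi_{\pi(v),\pi_j(l)}$, where
$$
\zeta_{vjl}=\frac{b_j}{(1-\alpha)\,l}\Big(\frac v{n_j}\Big)^\alpha .
$$
A row of batch $(j,l)$ then has cost
$$
\frac{b_{jl}}{n_jl}\sum_{v\le n_j}\sum_{l'\le l}\frac1{\zeta_{vjl'}}
=\frac{1-\alpha}{n_j}\sum_{v\le n_j}\Big(\frac{n_j}v\Big)^\alpha\le1 .
$$
Each column of cell $\pi(v)$ has load $H_Sz_v$. For every outcome, therefore,
$$
\Gamma_{r,p}(Q)\le m^{1/r}d^{1/p}H_S\|z\|_p .
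\tag{11}
$$

**Online value.** Let $X^{jl}$ be the Gram matrix at the end of batch $(j,l)$, and let $\bar u_{jl}$ be the average cost in that batch. If a row $q_\sigma$ has cost $u$, Cauchy–Schwarz gives
$$
u\,f_\sigma^\top X^{jl}f_\sigma\ge\langle q_\sigma,f_\sigma\rangle^2=b_{jl}d^2|B_{jl}| .
$$
Divide by $u$ and average over the batch. The cross terms vanish because Hadamard columns are orthogonal. By Jensen's inequality,
$$
\frac1{|B_{jl}|}\sum_{(v,e)\in B_{jl}}\xi_{v,e}(X^{jl})\ge\frac{b_{jl}}{\bar u_{jl}} .
$$

Both $X^{jl}$ and $\bar u_{jl}$ are determined by the sets $B_{j'l'}$ of the batches presented so far. Given those sets, the pair $(\pi(v),\pi_j(l))$ is uniform on $B_{jl}$ for each $v\le n_j$. The final Gram matrix $X$ dominates $X^{jl}$, so
$$
\mathbb E\,\xi_{\pi(v),\pi_j(l)}(X)\ge\mathbb E\,[b_{jl}/\bar u_{jl}] .
$$
Multiply by $c_v$ and sum over $j$, $l$ and $v\le n_j$. The indices $\pi_j(l)$ are distinct, so
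$$
\mathbb E\sum_vc_v\bar x_{\pi(v)}\ge\mathbb E\sum_{j,l}\frac{\bar c_jb_{jl}}{\bar u_{jl}} .
$$

Fix an outcome on which this holds without the expectations. The average cost $\bar u$ of all rows satisfies $\bar u\ge\frac N{N+1}\sum_{j,l}(\bar c_jb_{jl}/T)\,\bar u_{jl}$. By Jensen's inequality again,
$$
\bar u\sum_vc_v\bar x_{\pi(v)}\ge\frac N{N+1}T .
$$
Finally, $\|u\|_r\ge m^{1/r}\bar u$ and $\|x\|_p\ge d^{1/p}\sum_vc_v\bar x_{\pi(v)}/\|c\|_{p'}$. Dividing all matrices in the family by the square root of the bound in (11) gives (10). $\square$

### B.2 Finite $p$

Let $\theta=(p+1)/(2p)$, and take
$$
k=n,\quad n_j=j,\quad\alpha=1-\theta,\quad b_j=j^{-1-1/p},\quad c_v=v^{-1+1/p}.
$$
Then $\|c\|_{p'}=H_n^{1-1/p}$. Also $\bar c_j\ge p(j^{1/p}-1)$, so $\sum_jb_j\bar c_j\ge pH_n-O_p(1)$. Since $\alpha+1/p=\theta$,
$$
z_v\le\theta^{-1}v^\alpha\sum_{j\ge v}j^{-1-\theta}\le\theta^{-2}v^{-1/p}(1+1/v).
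$$
Hence $\|z\|_p\le\theta^{-2}(H_n+O_p(1))^{1/p}$. As $n,S\to\infty$, the right side of (10) is at least $2p\theta^2-o(1)=K_p-o(1)$.

### B.3 The case $p=\infty$

Let $A=\sqrt{\ln N}$ and $\theta=1+1/A$. Take
$$
n_{j+1}=\lceil\theta n_j\rceil,\quad
k=\Big\lfloor\frac{A^2-2A}{\ln\theta}\Big\rfloor,\quad
S=\lceil e^A\rceil,\quad\alpha=\tfrac12,\quad b_j=1,\quad c=(1,0,\ldots,0).
$$
Since $n_{j+1}+A\le\theta(n_j+A)$, we have $n\le A\theta^k\le ANe^{-2A}$. Also $k=O(A^3)$, so $2nkS\le N$ for large $N$.

The sizes $n_j$ grow by a factor of at least $\theta$, so $\|z\|_\infty\le2/(1-\theta^{-1/2})$. Using $H_S\ge A$, the right side of (10) is at least
$$
\frac N{N+1}\Big(1-\frac1A\Big)\,k\,(1-\theta^{-1/2})=\tfrac12A^2-O(A).\qquad\square
$$

## C Proof of Theorem 5

### C.1 Upper bounds

If all loads of $R$ are at most $\Lambda$, then adding independent $\mathcal N(0,\Lambda/(2\rho))$ noise to the coordinates of $Rh$ is $\rho$-zCDP (Bun and Steinke, 2016). Applied to an optimal factorization, this gives the offline upper bound.

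Online, run Proposition 9 on the rows $q_t/\sqrt{1+\varepsilon}$, with uniform $\omega$ and $\varepsilon=1/\ln N$. Stop answering if $\Gamma_{r,\infty}(Q_t)>1$, a test that does not involve the data. All loads are at most
$$
\Lambda=\tfrac12\ln(NC)=\tfrac12\ln N+O_r(\ln\ln N).
$$
Perturb each coordinate of $Rh$ once, when its row is appended. Answer $q_t$ with the inner product of $\sqrt{1+\varepsilon}\,\ell_t$ and the perturbed vector. The answer is unbiased and has variance $(1+\varepsilon)u_t\Lambda/(2\rho)$. Since $\|u\|_r\le1+\varepsilon$, the upper bound follows.

### C.2 Lower bounds

Let $\mathcal Q$ be the finite family of Section B.3, and consider a mechanism with $\mathrm{err}_r=E<\infty$. Draw $\mathbf h$ uniformly from $\{0,\ldots,n-1\}^N$. For $Q\in\mathcal Q$, let $Z=a-Q\mathbf h$ be the error vector and $\Sigma_n(Q)=\mathbb EZZ^\top$.

By convexity, $\|\operatorname{diag}\Sigma_n(Q)\|_r\le E$. So along a subsequence of $n\to\infty$, these matrices converge to limits $\Sigma(Q)$ for all $Q\in\mathcal Q$. Because the mechanism is online, the leading $t\times t$ block of $\Sigma(Q)$ depends only on $Q_t$.

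We claim that, for every vector $v$ and column $i$,
$$
(v^\top Qe_i)^2\le\chi\,v^\top\Sigma(Q)v,
\tag{12}
$$
where $\chi=e^{2\rho}-1$ under zCDP and $\chi=128\tau^2$ under approximate privacy. Write $\Delta=v^\top Qe_i$, and assume $\Delta\ne0$.

*Under zCDP.* The Rényi bound of order two says that the $\chi^2$-divergence between the outputs on $h+e_i$ and on $h$ is at most $\chi$. Let $b(h)=\mathbb E_h\,v^\top(a-Qh)$. By Cauchy–Schwarz,
$$
|\Delta+b(h+e_i)-b(h)|\le\Big(\chi\,\mathbb E_h\big(v^\top(a-Qh)\big)^2\Big)^{1/2}.
$$
The function $b$ is bounded because $E<\infty$. Averaged over $\mathbf h$, the difference $b(\mathbf h+e_i)-b(\mathbf h)$ telescopes to $O(1/n)$. Jensen's inequality and the limit $n\to\infty$ give (12).

*Under approximate privacy.* Let $Z'$ be the error vector on the dataset $\mathbf h+e_i$. In total variation, $Z'$ is within $1/n$ of $Z$. By privacy, $Z'+Qe_i$ is within $\tau$ of $Z$. So $W=v^\top Z$ and $W+\Delta$ are within $\tau'=\tau+1/n$ of each other.

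Comparing their distribution functions, $W$ lies in any half-open interval of length $|\Delta|$ with probability at most $\tau'$. For large $n$ we have $\tau'\le\frac12$, and then $J=\lfloor1/(2\tau')\rfloor\ge1/(4\tau')$. Hence $\mathbb P(|W|\ge J|\Delta|/2)\ge\frac12$ and $\mathbb EW^2\ge\Delta^2/(128\tau'^2)$. Letting $n\to\infty$ gives (12).

*An online factorization.* For $\sigma>0$, take the Cholesky decomposition $\Sigma(Q)+\sigma I=LL^\top$ and put $R=L^{-1}Q$. Since $L$ is lower triangular, the first $t$ rows of $L$ and of $R$ depend only on $Q_t$. This defines an online factorization algorithm on $\mathcal Q$.

Its costs are $u_t=\Sigma_{tt}+\sigma$. By (12), its loads satisfy
$$
x_i=(Qe_i)^\top(\Sigma+\sigma I)^{-1}Qe_i\le\chi .
$$
Applying Lemma 10 with the parameters of Section B.3 and letting $\sigma\to0$, we obtain
$$
\chi E\ge\tfrac12\ln N-O(\sqrt{\ln N}).
$$
The offline lower bound is (12) for the single query $q_1=e_1$. $\square$

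## D Proof of Lemma 2

(a) For PSD matrices $A$ and $B$, the relation $ADA\preceq BDB$ implies $A\preceq B$. Indeed, it is equivalent to $(D^{1/2}AD^{1/2})^2\preceq(D^{1/2}BD^{1/2})^2$, and the matrix square root preserves the PSD order. This gives the first claim. For the second, let $G'=G(M,D')$ and apply the same fact to
$$
G'DG'\preceq G'D'G'=GDG\preceq e^\eta G'DG' .
$$

(b) and (c). For $Z\succ0$, expanding $\operatorname{tr}\big(D(G-Z)Z^{-1}(G-Z)\big)\ge0$ gives
$$
F(M,D)\le\operatorname{tr}(DZ)+\operatorname{tr}(MZ^{-1}).
$$
Let $G'=G(M',D')$ and $Z=G'+\sigma I$. Since $G'Z^{-1}G'\preceq G'$, we have $\operatorname{tr}(M'Z^{-1})\le\frac12F(M',D')$. Therefore
$$
F(M,D)\le\operatorname{tr}(DG')+\tfrac12F(M',D')-\operatorname{tr}\big((M'-M)Z^{-1}\big)+\sigma\operatorname{tr}D .
$$
Let $\sigma\to0$. The case $D'=D$ is (b), and the case $M'=M$ rearranges to (c).

(d) Let $R_*$ be the right factor and $Z=R_*^\top R_*+\sigma I$. Then $q_s^\top Z^{-1}q_s\le u_s^*$. Cauchy–Schwarz gives $G_{ii}^2\le Z_{ii}(GZ^{-1}G)_{ii}$. Since $M=GDG$,
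$$
\sum_sy_su_s^*\ge\operatorname{tr}(MZ^{-1})=\sum_iD_i(GZ^{-1}G)_{ii}\ge\sum_i\frac{D_iG_{ii}^2}{x_i^*+\sigma}.
$$
Let $\sigma\to0$. $\square$
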